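# Single Crossing of the Power Functions of Roy's and Wilks' Tests under a Linear Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this study, we determine when Roy's largest root test is more powerful than Wilks' test in the multivariate analysis of variance (MANOVA) with a noncentrality matrix of rank one. We prove that the two power functions cross exactly once. Wilks' test is strictly more powerful below a positive threshold of the noncentrality, and Roy's test is strictly more powerful above it. This holds at every level and for all dimensions and degrees of freedom for which the tests differ, for complex data and, apart from one boundary case, for real data. In high dimensions, the threshold is asymptotic to the phase transition point of the largest root. Corresponding results are obtained for the other four problems in James' classification.

## 1. Introduction

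Roy's largest root and Wilks' lambda are two standard statistics in MANOVA. Roy's test is usually recommended for a linear alternative, under which the noncentrality matrix has a single nonzero eigenvalue $\theta$. Johnstone and Nadler [8] reviewed the simulations behind this recommendation and approximated the power for large $\theta$. Shimizu and Hashiguchi [18, 19] obtained exact series for the power in the real and complex cases. The advantage of Roy's test over Wilks' test under a linear alternative is the motivation given in [19].

The recommendation cannot be taken without qualification. Schwartz [17] showed that Pillai's trace test is locally best invariant, and it beats Roy's test for small $\theta$ in the tables of [18]. Pillai and Jayachandran [15] compared the classical tests numerically for two roots. Hsieh [5] computed their Bahadur slopes, and Anderson and Perlman [1] studied distant alternatives. Johnstone and Onatski [9] showed that, in high dimensions, the largest root is uninformative below a phase transition while the whole spectrum is not. Recent work [20] concerns the monotonicity of each power function separately. To our knowledge, no finite-sample theorem describes the set of $\theta$ for which Roy's test beats Wilks' test.

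In this study, we prove that this set is always a half-line $(\theta^*,\infty)$ with $0<\theta^*<\infty$. The only case not covered is that of real data whose error degrees of freedom equal the dimension. In Section 2, we write both acceptance regions in terms of one noncentral beta variable and two noise variables that do not depend on $\theta$. In Section 3, we show that the two noise densities have opposite convexity properties, using total positivity for Wilks' statistic and a maximum principle for Roy's. Section 4 proves the single crossing (Theorem 1), extends it to related problems, and locates $\theta^*$ in high dimensions (Theorem 2).

## 2. Distributions of the two statistics under a linear alternative

In this section, we reduce the comparison to one between two univariate distributions. Put $\nu=1/2$ in the real case and $\nu=1$ in the complex case. Gamma variables have unit scale, so that $\nu|z|^2\sim\mathrm{Gamma}(\nu)$ for a standard Gaussian scalar $z$.

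Let $A_1\sim W_m(n,\Sigma,\Omega)$ and $A_2\sim W_m(p,\Sigma)$ be independent real or complex Wishart matrices, where $\operatorname{rank}\Omega\le1$ and $\theta=\operatorname{tr}\Omega$. Throughout, we assume
$$
m,n\ge2,\qquad a:=\nu(p-m+1)\ge1. \tag{1}
$$
Thus $p\ge m$ in the complex case and $p\ge m+1$ in the real case. If $m=1$ or $n=1$, the two tests coincide.

Let $\ell_1>\ell_2>\cdots$ be the nonzero eigenvalues of $A_1(A_1+A_2)^{-1}$, and let $\Lambda=\prod(1-\ell_i)$. Their distribution is unchanged when $(m,n,p)$ is replaced by $(n,m,n+p-m)$; see [14, Section 10.4] and [19, Proposition 2]. We may therefore assume $m\le n$. We write
$$
N=n+p,\qquad \mu=\nu(m-1),\qquad \varepsilon=1+\nu(n-m),
$$
so that $a+\mu=\nu p$ and $\varepsilon\ge1$.

Roy's test accepts if $\ell_1\le x$. With $t=-\log(1-x)$, the Wilks test of the same level accepts if $-\log\Lambda\le t+s$. Here $s>0$, because $\Lambda<1-\ell_1$.

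The null distribution $\Pr_0$ of the roots has density proportional to
$$
w(\ell)=\prod_{i=1}^m\ell_i^{\nu(n-m+1)-1}(1-\ell_i)^{a-1}\prod_{i<j}|\ell_i-\ell_j|^{2\nu}.
$$
Only partitions of length one contribute to the noncentral density of James [6]. It is therefore the mixture, with weights $e^{-\nu\theta}(\nu\theta)^k/k!$, of the distributions $\Pr_k$ given by
$$
\frac{d\Pr_k}{d\Pr_0}=\lambda_kg_k(\ell),\qquad
\lambda_k=\frac{k!\,(\nu N)_k}{(\nu m)_k(\nu n)_k},\qquad
\sum_{k\ge0}g_k(\ell)z^k=\prod_i(1-z\ell_i)^{-\nu}. \tag{2}
$$
The part of the following proposition that concerns $\Lambda$ is classical; see Kshirsagar [13].

**Proposition 1.** *Fix $x\in(0,1)$. Under $\Pr_k$, there are a variable $b\sim\mathrm{Beta}(\nu n+k,\nu p)$ and an independent pair $(U,W)$, whose distribution does not depend on $k$, such that almost surely*
$$
-\log\Lambda=W-\log(1-b),\qquad \ell_1\le x\iff U-\log(1-b)\le t .
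$$
*The variable $e^{-W}$ is a product of independent $\mathrm{Beta}(\nu(p-i),\nu n)$ variables, $i=1,\dots,m-1$. The variable $U$ takes values in $(0,\infty]$, and on $(0,\infty)$ it has density*
$$
f_U(y)=\frac{\mu}{\Gamma(a)}e^{-(\nu p-1)y}(e^y-1)^{\mu-1}J(y),\qquad
J(y)=\mathrm E\big[(\gamma+\eta e^y)^{a-1}e^{-\eta}\big]. \tag{3}
$$
*Here*
$$
\eta=(1-x)\sum_{i=1}^{n-1}\frac{\gamma_i}{x-\tilde\ell_i},
$$
*where $\gamma\sim\mathrm{Gamma}(\mu+1)$, $\gamma_i\sim\mathrm{Gamma}(\nu)$, and $\tilde\ell$ are independent. The vector $\tilde\ell$ consists of the null roots for the parameters $(m-2,n-1,p-1)$, padded with zeros. If $\tilde\ell_1\ge x$, we put $\eta=\infty$ and the integrand in (3) is zero.*

*Proof.* Write $A_1=X^HX$ and $A_2=Y^HY$. We may assume that the entries of $X$ and $Y$ are independent standard Gaussian, except that the first column $\mathbf x$ of $X$ has a mean of squared length $\theta$. Then $\nu|\mathbf x|^2$ is a Poisson mixture of $\mathrm{Gamma}(\nu n+k)$ variables. Comparing powers of $\theta$ shows that the $k$th component gives the roots the distribution $\Pr_k$. After a rotation, $\mathbf x$ is a multiple of the first unit vector.

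Let $X=(\mathbf x,X_2)$, $Y=(\mathbf y,Y_2)$, and $b=|\mathbf x|^2/(|\mathbf x|^2+|\mathbf y|^2)$. Regress $Y_2$ on $\mathbf y$, with coefficient row $\mathbf h$ and residual matrix $A_0\sim W_{m-1}(p-1,I)$. Given $\mathbf x$ and $\mathbf y$, the columns of $X_2-\mathbf x\mathbf h$ are independent with covariance $C=\operatorname{diag}((1-b)^{-1},1,\dots,1)$. Hence
$$
I+XA_2^{-1}X^H=C^{1/2}(I+F_0)C^{1/2},\qquad F_0=X_0A_0^{-1}X_0^H,
$$
where $X_0$ is an $n\times(m-1)$ standard Gaussian matrix and $b,X_0,A_0$ are independent. Taking determinants and iterating proves the assertions on $\Lambda$, with $W=\log|I+F_0|$.

Put $f=x/(1-x)$ and $z=(x-b)/(1-x)$. Then $\ell_1<x$ if and only if $F_0<\operatorname{diag}(z,f,\dots,f)$. Let $\mathbf u$ be the first row of $X_0$ and let $X_*$ consist of the other rows. The last condition means that
$$
G:=A_0-X_*^HX_*/f>0\quad\text{and}\quad Z:=\mathbf uG^{-1}\mathbf u^H<z.
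$$
We put $U=\log(1+Z)$ if $G>0$, and $U=\infty$ otherwise. By invariance, $Z$ may be replaced in distribution by $|\mathbf u|^2/G_{11\cdot2}$, where $G_{11\cdot2}$ is the Schur complement of the lower block $G_{22}$.

Write $A_0=Y_0^HY_0$, and regress the first column of $Y_0$ on the others. Let $X_3$ and $Y_3$ be $X_*$ and $Y_0$ without their first columns, and let $\tilde F=X_3(Y_3^HY_3)^{-1}X_3^H$. Then $G_{22}>0$ if and only if $\tilde F<fI$. In that case, completing the square gives
$$
G_{11\cdot2}=\mathrm{RSS}-\mathbf r^H(fI-\tilde F)^{-1}\mathbf r .
$$
Here $\nu\,\mathrm{RSS}\sim\mathrm{Gamma}(a)$ is independent of $(\mathbf r,\tilde F)$, and $\mathbf r$ is conditionally centered Gaussian with covariance $I+\tilde F$. Diagonalizing $\tilde F$ gives $\nu G_{11\cdot2}=\nu\,\mathrm{RSS}-\eta$. Since $\nu|\mathbf u|^2\sim\mathrm{Gamma}(\mu)$, the density of $Z$ is
$$
\frac{z^{\mu-1}}{\Gamma(\mu)\Gamma(a)}\int_0^\infty v^\mu e^{-v(1+z)}\,\mathrm E[(v+\eta)^{a-1}e^{-\eta}]\,dv .
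$$
Rescaling $v$ by $1+z=e^y$ gives (3). ∎

After rescaling $\tilde\ell$ by $x$, differentiation under the expectation shows that $J$ is smooth and positive in $(x,y)\in(0,1)\times\mathbb R$. The density $f_W$ of $W$ is smooth and positive on $(0,\infty)$. It is log-concave, since $\nu n\ge1$.

Define
$$
P_k(x)=\Pr\nolimits_k(\ell_1\le x),\quad q_k=P_k-P_{k+1},\quad
\beta_k=(\nu m+k)(\nu n+k),\quad \kappa_k=k(\nu N+k-1).
$$
Proposition 1 shows that $q_k\ge0$ and that $P_k\to0$ as $k\to\infty$. The next two results are equations of a type familiar for beta ensembles; see Rumanov [16], and Bloemendal and Virág [3] for the analogue at the soft edge. We derive the forms that we need.

**Lemma 1.** *For $k\ge0$, with $q_{-1}=0$,*
$$
\nu x(1-x)\frac{dP_k}{dx}=\beta_kq_k-x\kappa_kq_{k-1}. \tag{4}
$$

*Proof.* For $|z|<1$, put $s_i=(1-z\ell_i)^{-1}$, $\Pi=\prod s_i^\nu$, and $v_i=\ell_i(1-\ell_i)s_i$. We have $z(v_i-v_j)/(\ell_i-\ell_j)=(z-1)s_is_j+1$. It follows that
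$$
\frac{z\sum_i\partial_i(v_iw\Pi)}{w\Pi}
=(z-1)\Big[\sum s_i^2+\nu\Big(\sum s_i\Big)^2+(\nu n-\nu m-1)\sum s_i\Big]
+\nu mn+(\nu-a+1)\Big(\sum s_i-m\Big).
$$
With $\vartheta=z\partial_z$, we have $(\vartheta+\nu m)\Pi=\nu\Pi\sum s_i$ and $\vartheta s_i=s_i^2-s_i$. Apply the divergence theorem on $[0,x]^m$. For $\mathcal G=\sum_kP_kz^k/\lambda_k$, it gives
$$
\frac{\nu zx(1-x)}{1-zx}\,\partial_x\mathcal G
=\big[z(\vartheta+\nu m)(\vartheta+\nu n)-\vartheta(\vartheta+\nu N-1)\big]\mathcal G .
$$
Since $\lambda_{k+1}/\lambda_k=\kappa_{k+1}/\beta_k$, the right side equals $z\sum_k\beta_kq_kz^k/\lambda_k$. Multiplying by $1-zx$ and comparing coefficients proves (4). ∎

For $0\le b<x$, put
$$
y=\log\frac{1-b}{1-x},\qquad \rho(x,b)=\frac{f_U(y)}{1-b},\qquad Q(x,b)=(1-b)^{\nu p}\rho(x,b).
$$
By (3), $Q$ equals $(x-b)^{\mu-1}J(y)$ times a function of $x$. For functions of $(x,b)$, a prime denotes $\partial_b$ and a dot denotes $-\nu x(1-x)\partial_x$.

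**Proposition 2.** *If $\mu>1$, then*
$$
\dot\rho=\mathcal J',\qquad
\mathcal J=(1-b)^{1-\nu p}\big[b(x-b)Q'+(\nu nx-\varepsilon b)Q\big]. \tag{5}
$$
*Equivalently, $\dot Q=DQ''+EQ'+VQ$, where*
$$
\begin{aligned}
D&=b(1-b)(x-b),\\
E&=(1-b)\{(1+\nu n)x-(2+\varepsilon)b\}+(\nu p-1)b(x-b),\\
V&=-\varepsilon(1-b)+(\nu p-1)(\nu nx-\varepsilon b).
\end{aligned}
$$

*Proof.* Let $\phi_k$ be the distribution function of $\mathrm{Beta}(h,\nu p)$, where $h=\nu n+k$, and let $M_k=\int_0^xb^hQ\,db$. Proposition 1 gives
$$
P_k=\int_0^x\phi_k\rho\,db,\qquad q_k=\frac{M_k}{hB(h,\nu p)} .
$$
Both $\rho$ and $\mathcal J$ vanish at $b=x$. Integrating by parts twice, we obtain
$$
\int_0^x\phi_k\mathcal J'\,db=-\frac{(\nu m+k)M_k-kxM_{k-1}}{B(h,\nu p)}=-\beta_kq_k+x\kappa_kq_{k-1}.
$$
By (4), this equals $\int_0^x\phi_k\dot\rho\,db$. Thus the integrable function $\dot\rho-\mathcal J'$ is orthogonal to $\phi_k-\phi_{k+1}\propto b^{\nu n+k}(1-b)^{\nu p}$ for all $k\ge0$, and hence vanishes. ∎

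## 3. Shapes of the two noise densities

In this section, we assume $\mu>1$ and study the functions
$$
S_U(y)=\frac{d}{dy}\log f_U(y)+\nu p-1,\qquad S_W(y)=\frac{d}{dy}\log f_W(y)+\nu p-1 .
$$
Their reciprocals turn out to bend in opposite directions as functions of $\tau=e^{-y}$.

### 3.1. The density for Wilks' statistic

Let $\mathcal U$ be the class of functions on an interval that never take the strict signs $+,-,+$ at three increasing points. This class is closed under pointwise limits. We use three further facts.

- Convolution on $(0,\infty)$ with an exponential function preserves $\mathcal U$, by the mean value theorem. The same holds for signed measures with such a sign pattern.
- The fractional integral $I^cg(v)=\Gamma(c)^{-1}\int_1^v(v-u)^{c-1}g(u)\,du$ preserves $\mathcal U$ if $c\ge2$. Indeed, its kernel is totally positive of order three [10]. When applied to a function with at most two sign changes, such a kernel does not increase their number, and it preserves the arrangement of signs if the number is unchanged [11, Chapter 5, Theorem 3.1].
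- A function $\varphi$ is convex if $L-\varphi\in\mathcal U$ for every line $L$ obtained by raising a chord of $\varphi$.

**Proposition 3.** *The function $S_W$ is positive, and $1/S_W$ is a convex nonincreasing function of $\tau\in(0,1)$.*

*Proof.* We first write $W=W_1+W_2$ with independent summands, as follows. The variable $e^{-W_1}$ is $\mathrm{Beta}(a,c)$ with $c\ge\nu n\ge2$, and $W_2$ is a sum of $M\ge2$ independent exponential variables with rates at least $a$.

To obtain this decomposition, recall that $-\log\mathrm{Beta}(h,j)$ is, for an integer $j$, a sum of exponential variables with rates $h,\dots,h+j-1$. This suffices if $\nu n$ is an integer. Otherwise $\nu=1/2$ and $n$ is odd. We then pair the factors in Proposition 1, starting from the largest first parameter, and use the identity
$$
\mathrm{Beta}(h,\tfrac n2)\,\mathrm{Beta}(h+\tfrac12,\tfrac n2)\overset d=\mathrm{Beta}(h,\tfrac{n+1}2)\,\mathrm{Beta}(h+\tfrac12,\tfrac{n-1}2),
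$$
which follows by comparing moments.

Let $g(y)=e^{(a-1)y}f_{W_2}(y)$. It is proportional to the convolution of $M$ functions $e^{-r_jy}$ with $r_j>0$. Hence $T=g'/g$ is nonincreasing, positive near $0$, and eventually negative. For real $c_0,c_1$ and bounded $\varphi\ge0$, we have
$$
c_1g'+c_0g-g*\varphi\in\mathcal U. \tag{6}
$$
Indeed, replace $g'$ by a backward difference quotient with step $\delta$, and restrict $\varphi$ to $(\delta,\infty)$. The result is the convolution of $g$ with a measure consisting of two atoms followed by a nonpositive density, so it lies in $\mathcal U$. Now let $\delta\to0$.

Put $\psi(y)=\sum_je^{-r_jy}$. Laplace transforms give
$$
yg=g*\psi,\qquad yg'=(M-1)g+g*\psi'.
$$
By (6), both $(A-By)g-g'$ and $(A+By)g'-g$ belong to $\mathcal U$ for all real $A$ and $B\ge0$. Therefore $T$ is convex, and $1/T$ is convex on $\{T>0\}$.

Now let $\phi(y)=A-Be^{-y}$ with $A>0$ and $B\ge0$. We claim that $\phi T$ is quasi-concave. It is nondecreasing on the initial interval where $\phi\le0\le T$, and nonincreasing on the final interval where $T\le0\le\phi$. Between these intervals there are two possibilities.

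- If both factors are positive, $\phi T$ is a positive concave function divided by a positive convex function.
- If both are negative, $\phi T$ is the product of the log-concave functions $-\phi$ and $-T$.

This proves the claim. In particular, $\phi g'-c_0g\in\mathcal U$ for every constant $c_0$.

In the variable $v=e^y$, the function $G=e^{(a+c-1)y}f_W(y)$ is proportional to $I^cg$, and $\phi\,\partial_y=(Av-B)\partial_v$. Since $g$ vanishes at $v=1$,
$$
\{(Av-B)\partial_v-1\}I^cg=I^c\{(Av-B)\partial_v-1+Ac\}g\in\mathcal U. \tag{7}
$$
The function $e^{ay}f_W(y)$ is nondecreasing, because $e^{ay}f_{W_1}(y)$ is. Thus $S_W\ge\mu-1>0$, and $\tilde S:=\partial_y\log G=S_W+c-\mu$ is also positive.

By log-concavity, $1/\tilde S$ is nonincreasing in $\tau$, so its raised chords have the form $A-B\tau$ with $A>0$ and $B\ge0$. By (7), $A-B\tau-1/\tilde S\in\mathcal U$. Hence $1/\tilde S$ is convex in $\tau$. Finally, $1/S_W$ is obtained from $1/\tilde S$ by the increasing convex map $u\mapsto u/\{1-(c-\mu)u\}$. ∎

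### 3.2. The density for Roy's statistic

In this subsection, we also assume $a>1$. Put $K_0=\nu p-2$, so that $K_0>\mu-1$. With $z=e^y-1=(x-b)/(1-x)$, define
$$
R(x,b)=-\frac Q{Q'}=\frac{1-b}{S_U(y)}=\frac{(1-x)z}{\mu-1+z\,\partial_z\log J}.
$$
Since $\partial_zJ>0$, this function is smooth on $0\le b\le x$ and positive for $b<x$. At $b=x$, it satisfies
$$
R=0,\qquad R'=-1/(\mu-1),\qquad R''<0. \tag{8}
$$
We shall prove the following two implications for all $0\le b\le x$:
$$
R\le(1-b)/K_0\ \Longrightarrow\ R'<-1/K_0, \tag{A}
$$
$$
R+(1-b)R'\le0\ \Longrightarrow\ R''<0. \tag{B}
$$
We first verify them for $x$ near $1$, and then propagate them to smaller $x$ using Proposition 2.

**Lemma 2.** *Both (A) and (B) hold for all $b\in[0,x]$ if $x$ is sufficiently close to $1$.*

*Proof.* They hold at $b=x$ by (8). It suffices to show that they hold eventually along any sequence with $b<x$, $x\to1$, and $\zeta:=1-b\to\zeta_0\in[0,1]$.

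Put $d=a-1$ and $\bar\eta=\eta/(1-x)$. Then $\eta e^y=\zeta\bar\eta$, and $\bar\eta\to\eta_0:=\sum\gamma_i/(1-\tilde\ell_i)$ almost surely. Distinguishing whether $1-\tilde\ell_1\ge2(1-x)$ or not, we find
$$
\bar\eta^{\,a}e^{-\eta}\le C\{\eta_0^a+(1-\tilde\ell_1)^{-a}\}.
$$
The right side is integrable, because the density of the nonzero $\tilde\ell_i$ contains the factors $(1-\tilde\ell_i)^{a+\nu-1}$. Since $a>\max(1,d)$, this bound justifies dominated convergence below.

Let $\tilde{\mathrm E}$ be the expectation tilted by the integrand of $J$. Put $\xi=\zeta\bar\eta/(\gamma+\zeta\bar\eta)$ and $h_j=\partial_y^j\log J$. Differentiation gives
$$
h_1=d\,\tilde{\mathrm E}\xi,\qquad h_2\ge d\,\tilde{\mathrm E}[\xi(1-\xi)],\qquad h_j=d\,\tilde{\mathrm E}\xi+O(\tilde{\mathrm E}\xi^2)\quad(j=2,3).
$$
Moreover, $S:=S_U=S_0+h_1$, where $S_0=(\mu-1)/(1-e^{-y})$.

Suppose that $\zeta_0>0$. Then $y\to\infty$, $\lim h_1<d$, and $\liminf h_2>0$. Eventually $S<K_0$ and $\partial_yS>0$, so the hypotheses of (A) and (B) both fail.

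Suppose that $\zeta_0=0$. Then $\tilde{\mathrm E}\xi/\zeta$ has a finite positive limit, while $\tilde{\mathrm E}\xi^2/\zeta\to0$. Thus $h_1,h_2,h_3$ are eventually positive and tend to $0$. Since $S_0\ge\mu-1$,
$$
-R'=\frac{S-\partial_yS}{S^2}=\frac{S_0^2/(\mu-1)+h_1-h_2}{(S_0+h_1)^2}\longrightarrow\frac1{\mu-1}>\frac1{K_0},
$$
which proves (A).

The hypothesis of (B) means $\partial_yS\le0$, and its conclusion means
$$
\partial_y^2S+\partial_yS-2(\partial_yS)^2/S>0 .
$$
The left side vanishes when $S$ is replaced by $S_0$. Under the hypothesis, $|\partial_yS|\le|\partial_yS_0|$ and $S\ge S_0$. Hence the left side is at least $h_2+h_3>0$. ∎

The next lemma is needed only for real data with $m=4$.

**Lemma 3.** *Let $\mu=3/2$ and $b<x$. If $Q''\le0$, then $R''<0$. If also $a=3/2$, then $Q''<0$ everywhere.*

*Proof.* Put $Q_j=z^j\partial_z^jQ/Q$. Then $R''<0$ is equivalent to
$$
\mathcal D:=Q_1Q_3+Q_1^2Q_2-2Q_2^2>0 .
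$$
Let $u=\eta z/(\gamma+\eta+\eta z)\in(0,1)$ and $e_j=d(d-1)\cdots(d-j+1)\tilde{\mathrm E}u^j$. Then
$$
Q_1=\tfrac12+e_1,\qquad Q_2=-\tfrac14+e_1+e_2,\qquad Q_3=\tfrac38-\tfrac34e_1+\tfrac32e_2+e_3 .
$$
If $d\ge1$, then $e_2\ge0$ and $\frac32e_2+e_3\ge0$. Thus $e_1-\frac14\le Q_2\le0$ and $Q_3\ge\frac38-\frac34e_1$. These bounds give $\mathcal D\ge e_1(1-e_1)^2>0$.

The only other case is $d=1/2$. Put $v=\tilde{\mathrm E}(1-u)^2\in(0,1)$. Then
$$
\tfrac12<Q_1<1,\qquad Q_2=-\tfrac v4<0,\qquad Q_3=\tfrac38\tilde{\mathrm E}[(1-u)^2(1+u)]\ge\tfrac38v .
$$
Hence $\mathcal D\ge v(3Q_1-2Q_1^2-v)/8>0$. ∎

The following maximum principle is an elementary relative of the zero-number arguments for parabolic equations; see Angenent [2].

**Lemma 4.** *Let $\Theta$ be smooth on $\{0\le b\le x,\ 0<x\le x_1\}$, with $x_1<1$ and $\Theta'(x,x)<0$. Call $x$ good if $\Theta(x,b)\le0$ implies $\Theta'(x,b)<0$. Suppose that $x_1$ is good and that the following hold at all points with $b<x$.*

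*(i) We have $\dot\Theta>0$ whenever $\Theta=0$ and either $b=0$, $\Theta'\ge0$, or $b>0$, $\Theta'=0$, $\Theta''\ge0$.*

*(ii) We have $\dot\Theta'<0$ whenever $\Theta\le0$, $\Theta'=0$, $\Theta(x,\cdot)$ is nonincreasing on $[b,x]$, and either $b=0$, $\Theta''\le0$, or $b>0$, $\Theta''=0$, $\Theta'''\le0$.*

*Then every $x\le x_1$ is good.*

*Proof.* Otherwise, among the points with $\Theta\le0\le\Theta'$, choose $(x_0,b_0)$ with $x_0$ maximal. Then $b_0<x_0<x_1$. For good $x$, the function $\Theta(x,\cdot)$ decreases to the right of any point where it is nonpositive. Passing to the limit gives the following property:

$(*)$ If $\Theta(x,b)<0$ for all $x$ slightly above $x_0$, then $\Theta(x_0,\cdot)$ is nonincreasing on $[b,x_0]$.

If $\Theta(x_0,b_0)<0$, then $(*)$ applies to all $b$ near $b_0$. Thus $\Theta'$ has a local maximum equal to $0$ at $b_0$, and the conditions of (ii) hold.

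If $\Theta(x_0,b_0)=0$, then $(*)$ shows that $\Theta(x_0,\cdot)\ge0$ on $[0,b_0]$. The conditions of (i) therefore hold, and so $\Theta(x,b_0)<0$ for $x$ slightly above $x_0$. Now $(*)$ applies at $b_0$. Together with $\Theta''\ge0$ in the case $b_0>0$, it again yields the conditions of (ii).

In both cases, (ii) shows that $\Theta'(x,b_0)>0>\Theta(x,b_0)$ for $x$ slightly above $x_0$. This contradicts the choice of $x_0$. ∎

**Proposition 4.** *Implications (A) and (B) hold for all $x\in(0,1)$ and $b\in[0,x]$. In particular, $\varrho=1/S_U$, as a function of $\tau\in[1-x,1)$, satisfies*
$$
\frac{d\varrho}{d\tau}\le0\ \Longrightarrow\ \frac{d^2\varrho}{d\tau^2}<0. \tag{9}
$$

*Proof.* Since $\tau=(1-x)/(1-b)$, we have $(1-x)\,d\varrho/d\tau=R+(1-b)R'$. Thus (9) follows from (B).

*Step 1: the equation for $R$.* Proposition 2 gives $\dot R=R^2(\dot Q/Q)'=DR''+\Psi(b,R,R')$, where
$$
\Psi=D'(R'+1)-\frac{2DR'(R'+1)}R+ER'-E'R+V'R^2 .
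$$
Let $\Psi_3$ be the derivative of $\Psi$ in its last argument. At $b=0$, we have $D=0$, $D'>0$, and $\Psi_3=D'+E>0$.

For a line $L(b)=(b_1-b)/K$ with $K>0$, write $\Psi_L(b)=\Psi(b,L,L')$ and $u=b_1-b$. To compute $\Psi_L$, apply $D\partial_b^2+E\partial_b+V$ to $u^K$, divide by $u^K$, and expand the coefficients at $b_1$. The result is
$$
\frac{K(K-1)D(b_1)}{u^2}-\frac{K\{(K-1)D'(b_1)+E(b_1)\}}u+\text{const}-\chi u,\qquad \chi=(K+\varepsilon)(K-K_0).
$$
Differentiating in $b$ and multiplying by $L^2$ gives
$$
\Psi_L=\frac{2(K-1)D(b_1)}{Ku}-\frac{(K-1)D'(b_1)+E(b_1)}K+\frac{\chi u^2}{K^2}.
$$
If $b_1=1$, this becomes
$$
\Psi_L=\frac{(1-x)(\nu p-K)}K+\frac{\chi u^2}{K^2}. \tag{10}
$$
If $x\le b_1\le1$ and $K\ge1$, then $D(b_1)\le0$, and so
$$
\Psi_L'\le-\frac{2\chi u}{K^2},\qquad \Psi_L''\le\frac{2\chi}{K^2}. \tag{11}
$$
At a point where $L$ is tangent to $R$, we have
$$
\dot R=DR''+\Psi_L,\qquad \dot R'=DR'''+(D'+\Psi_3)R''+\Psi_L'. \tag{12}
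$$
If also $R''=0$ there, then
$$
\dot R''=DR''''+(2D'+\Psi_3)R'''+\Psi_L''. \tag{13}
$$

*Step 2: proof of (A).* Note that $R'=-1+QQ''/Q'^2$. If $K_0=1$, then $a=\mu=3/2$, and (A) follows from Lemma 3. Otherwise $K_0>1$. Take $x_1$ as close to $1$ as we wish, so that Lemma 2 applies, and put
$$
\Theta=R-c(x)(1-b),\qquad c(x)=\frac1{K_0}+\delta\Big(\frac x{1-x}\Big)^{3(1+\varepsilon)K_0/\nu}.
$$
For small $\delta>0$, the value $x_1$ is good by compactness, $\Theta'(x,x)<0$, and $K:=1/c$ lies in $(1,K_0)$ for all $x\le x_1$. Moreover,
$$
-\dot c=3(1+\varepsilon)K_0(c-1/K_0)\ge3|\chi|/K^2>0 .
$$
Under the conditions of Lemma 4(i), take $L=(1-b)/K$. Then $\dot R\ge\Psi_L$, by (12) if $b>0$ and by $\Psi_3>0$ if $b=0$. By (10), $\dot\Theta\ge\Psi_L-\dot c\,u>0$.

Under the conditions of Lemma 4(ii), let $L$ be the tangent line of $R$, which has slope $-1/K$. Since $\Theta\le0$, we have $b_1\le1$. Since $\Theta$ is nonincreasing on $[b,x]$, we have $L(x)\ge R(x,x)=0$, and so $b_1\ge x$. By (11) and (12),
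$$
\dot\Theta'\le\Psi_L'+\dot c\le2|\chi|/K^2+\dot c<0 .
$$
Thus every $x\le x_1$ is good. Since $c>1/K_0$, this implies (A).

*Step 3: proof of (B).* Put $\Theta=R+(1-b)R'$, so that $\Theta'=(1-b)R''$. By (8) and Lemma 2, it remains to check (i) and (ii). At a point with $b<x$ and $\Theta\le0$, the tangent line $L$ has $K>0$ and $b_1\le1$, so that $R\le(1-b)/K$. By (A), $K<K_0$, and hence $\chi<0$.

Under the conditions of (i), we have $b_1=1$. Either $b=0$ and $R''\ge0$, or $R''=0$ and $R'''\ge0$. By (10) and (12),
$$
\dot\Theta\ge\Psi_L+u\Psi_L'=\frac{(1-x)(\nu p-K)}K-\frac{\chi u^2}{K^2}>0 .
$$

Under the conditions of (ii), $R$ is concave on $[b,x]$. By (8), $b_1\ge x$ and $K\ge\mu-1$. This gives $K\ge1$ unless $\mu=3/2$. In that case, $R''=0$ and Lemma 3 give $Q''>0$, and so $K>1$. Either $b=0$ and $R'''\le0$, or $R'''=0$ and $R''''\le0$. By (11) and (13),
$$
\dot R''\le2\chi/K^2<0 .
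$$
Lemma 4 now proves (B). ∎

## 4. Exact comparison of the power functions

### 4.1. Uniqueness of the crossing point

In this subsection, we combine the two shape results. Let $\pi_R(\theta)$ and $\pi_W(\theta)$ be the powers of Roy's and Wilks' tests at a common level $\alpha\in(0,1)$. Let $F_U$ and $F_W$ be the distribution functions of $U$ and $W$, and put
$$
H_s(y)=F_U(y)-F_W(y+s),\qquad y\le t .
$$
By Proposition 1,
$$
\pi_W(\theta)-\pi_R(\theta)=e^{-\nu\theta}\sum_{k\ge0}\Delta_k\frac{(\nu\theta)^k}{k!},\qquad
\Delta_k=\frac{\int_0^1b^k\,h(b)\,db}{B(\nu n+k,\nu p)}, \tag{14}
$$
where
$$
h(b)=H_s(t+\log(1-b))\,b^{\nu n-1}(1-b)^{\nu p-1}.
$$
Equality of the levels means $\Delta_0=0$. The next lemma is a rank-one form of the Bayes property of Wilks' test; compare Kiefer and Schwartz [12].

**Lemma 5.** *Some $\Delta_k$ is positive. Consequently, there is no $b_0\in[0,1]$ such that $h\ge0$ on $(0,b_0)$ and $h\le0$ on $(b_0,1)$.*

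*Proof.* Setting $z=1$ in (2) gives
$$
\sum_k\frac{\Delta_k}{\lambda_k}=\mathrm E_0[\Lambda^{-\nu};\ \ell_1\le x]-\mathrm E_0[\Lambda^{-\nu};\ -\log\Lambda\le t+s].
$$
Both expectations are finite. Among sets of null probability $1-\alpha$, Wilks' acceptance region is the essentially unique minimizer of the integral of $\Lambda^{-\nu}$. Hence the sum is positive.

If $b_0$ existed, then $\int b^kh\,db=\int(b^k-b_0^k)h\,db\le0$ for all $k\ge1$, a contradiction. ∎

**Proposition 5.** *For every $x\in(0,1)$ and $s>0$, the function $H_s$ belongs to $\mathcal U$ on $(-\infty,t]$.*

*Proof.* For $s\ge0$, we have $H_s\le0$ on $(-\infty,0]$. For $y>0$, the derivative $H_s'(y)$ has the sign of
$$
r_s(y)=\log\frac{f_U(y)}{f_W(y+s)},\qquad\text{and}\qquad r_s'(y)=S_U(y)-S_W(y+s).
$$

*The cases $\mu\le1$ and $a=1$.* Here we can work on the whole half-line $y>0$, where $H_s(\infty)\le0$. If $H_s$ took the signs $+,-,+$, then $r_s$ would take the signs $+,-,+,-$, and $r_s'$ would take the signs $-,+,-$.

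If $\mu\le1$, then $f_U$ is log-convex by (3), because mixtures of log-convex functions are log-convex. Thus $r_s$ is convex. If $a=1$ and $\mu>1$, then $1/S_U=(1-\tau)/(\mu-1)$, and Proposition 3 shows that $\{r_s'<0\}$ is an interval. In either case, the pattern $-,+,-$ is impossible.

From now on, let $\mu>1$ and $a>1$. For $s\ge0$, the difference $1/S_U(y)-1/S_W(y+s)$ has property (9), by Propositions 3 and 4. It is therefore strictly unimodal on $(0,t]$. It follows that $r_s'$ has at most two zeros there, and that
$$
y_0<y_1,\quad r_s'(y_0)<0\le r_s'(y_1)\quad\Longrightarrow\quad r_s'>0\ \text{ on }(y_1,t]. \tag{15}
$$

Define $\omega_t(y)=F_W^{-1}(F_U(y))$ for $0<y\le t$, where $U$ corresponds to $x=1-e^{-t}$. Since $\Lambda\le1-\ell_1$, Proposition 1 gives $F_W\le F_U$ on $(0,t]$, so that $\omega_t(y)\ge y$. The function $H_s$ has the sign of $\omega_t(y)-y-s$. Also,
$$
\omega_t'(y)=1\quad\Longrightarrow\quad\omega_t''(y)=S_U(y)-S_W(\omega_t(y)). \tag{16}
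$$

*Step 1. If $\omega_t'(t)<1$, then $\omega_t''<0$ at every solution of $\omega_t'=1$.*

Suppose instead that $\omega_t'(y_1)=1$ and $\omega_t''(y_1)\ge0$, where necessarily $y_1<t$. Put $s=\omega_t(y_1)-y_1\ge0$. Then
$$
H_s(y_1)=0,\qquad r_s(y_1)=0,\qquad r_s'(y_1)\ge0 .
$$
If $r_s'\ge0$ on $(0,y_1)$, then $r_s<0$ there, and so $H_s(y_1)<H_s(0)\le0$. This is false, so (15) applies.

Thus $r_s'$, $r_s$, and $H_s$ are positive on $(y_1,t]$. In particular, $\omega_t(y)>y+s$ there, and $\omega_t'>1$ at points of this interval arbitrarily close to $y_1$. Since $S_W$ is nonincreasing, (16) gives $\omega_t''\ge r_s'>0$ at any later solution of $\omega_t'=1$. Hence $\omega_t'$ cannot return to $1$, contrary to $\omega_t'(t)<1$.

Consequently, if $\omega_t'(t)<1$, then $\omega_t'-1$ has at most one zero, at which it changes sign from $+$ to $-$.

*Step 2. We have $\omega_t'(t)<1$ for all $t>0$.*

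Put $\Xi(t)=\omega_t(t)$, so that $F_W(\Xi(t))=\int_0^x\rho\,db$. Integrating (5) over $(0,x)$ gives
$$
f_W(\Xi)\,\Xi'=n\rho(x,0)=nf_U(t),\qquad\text{that is,}\qquad \Xi'(t)=n\,\omega_t'(t).
$$
At $b=0$, we have $Q=\rho$ and $Q'/Q=-S_U(t)$. Proposition 2 at this point gives
$$
\frac d{dt}\log\rho(x,0)=n\{S_U(t)-\nu p+1\}+\frac{S_U(t)+\varepsilon/x}{\nu}.
$$
Together with (16), this shows that
$$
\Xi'(t)=n\quad\Longrightarrow\quad\frac{\Xi''(t)}n=n\,\omega_t''(t)+\frac{S_U(t)+\varepsilon/x}\nu>n\,\omega_t''(t). \tag{17}
$$
The event $U<t$ means $F_0<fI$ in the proof of Proposition 1, and it implies $W\le(m-1)t$. Hence $\Xi(t)\le(m-1)t$. Since $m\le n$, there are arbitrarily large $t$ with $\Xi'(t)<n$.

Suppose that the assertion fails. Then there is $t_0$ such that $\Xi'(t_0)=n$ and $\Xi'<n$ immediately to the right of $t_0$. By (17), $\omega_{t_0}''(t_0)<0$. Thus $\omega_{t_0}'(y_0)>1$ for every $y_0<t_0$ close enough to $t_0$.

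Fix such a $y_0$. For $t$ slightly above $t_0$, we still have $\omega_t'(y_0)>1$, and Step 1 gives $\omega_t'>1$ on $(0,y_0]$. Letting $t\downarrow t_0$ and then $y_0\uparrow t_0$, we find that $\omega_{t_0}(y)-y$ is nondecreasing on $(0,t_0]$.

For $t=t_0$, every $H_s$ is therefore first nonpositive and then nonnegative. Since $b$ decreases with $y$, this contradicts Lemma 5 at the level corresponding to $t_0$.

Steps 1 and 2 show that $\omega_t(y)-y$ is unimodal for every $t$. Hence $H_s\in\mathcal U$. ∎

From Lemma 5 and Proposition 5, we obtain the main result.

**Theorem 1.** *Let $m,n\ge2$, and let $p\ge m$ in the complex case and $p\ge m+1$ in the real case. For every level $\alpha\in(0,1)$, there is a unique $\theta^*\in(0,\infty)$ such that $\pi_R(\theta^*)=\pi_W(\theta^*)$. Moreover,*
$$
\pi_W(\theta)>\pi_R(\theta)\quad(0<\theta<\theta^*),\qquad
\pi_R(\theta)>\pi_W(\theta)\quad(\theta>\theta^*).
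$$
*More precisely, there is an integer $k^*\ge2$ such that the coefficients in (14) satisfy*
$$
\Delta_k>0\quad(1\le k<k^*),\qquad \Delta_{k^*}\le0,\qquad \Delta_k<0\quad(k>k^*). \tag{18}
$$

*Proof.* The function $h$ is negative on $(x,1-e^{-t-s})$ and vanishes to the right of this interval. Hence $\Delta_k<0$ for large $k$. Since $\int h\,db=0$, the function $h$ is positive somewhere.

Let $b_1<b_2$ be the infimum and supremum of $\{h>0\}$. By Proposition 5, $h\ge0$ on $(b_1,b_2)$ and $h\le0$ elsewhere. By Lemma 5, $b_1>0$.

For $1\le j<k$, choose $A$ and $B$ so that $1-Ab^j+Bb^k$ vanishes at $b_1$ and $b_2$. By Descartes' rule of signs, $A,B>0$, and this polynomial is negative on $(b_1,b_2)$ and positive on the rest of $(0,1)\setminus\{b_1,b_2\}$. Therefore
$$
B\int b^kh\,db<A\int b^jh\,db .
$$
Thus $\Delta_j\le0$ implies $\Delta_k<0$ for all $k>j$. Together with Lemma 5, this proves (18).

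By (18), the function $\sum_{k\ge1}\Delta_k(\nu\theta)^{k-k^*}/k!$ decreases strictly from $+\infty$ to $-\infty$ on $(0,\infty)$. The theorem now follows from (14). ∎

Thus one evaluation of the two powers, for example with the series of [18, 19] for Roy's test, settles the comparison on a whole interval. If Roy's test is at least as powerful at some $\theta_0>0$, it is strictly more powerful for all $\theta>\theta_0$.

**Remark 1.** The advantage of Wilks' test is not confined to low power. For complex data with $m=n=p=2$, Proposition 1 gives
$$
1-\pi_R=x^4e^{-(1-x)\theta},\qquad 1-\pi_W=\int_c^12v\,(1-c/v)^3e^{-c\theta/v}\,dv,
$$
where $c$ is the critical value of $\Lambda$. As $\alpha\to0$ with $\theta=6u/\alpha$, these tend to $e^{-3u/2}$ and $\int_0^12ve^{-u/v}dv$. Numerically, the limits cross near $u=1.11$, where the power is about $0.81$.

The sign pattern (18) also covers the other four problems in the classification of James [6], whose rank-one versions are described in [8, 9].

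**Corollary 1.** *Let $\Sigma$ be known and $m,n\ge2$. The power functions of the level $\alpha$ tests based on the largest eigenvalue and on the trace of $\Sigma^{-1}A_1$ cross exactly once on $\theta>0$. The trace test is strictly more powerful before the crossing, and the largest root test is strictly more powerful after it.*

*Proof.* Take $\Sigma=I$ and let $p\to\infty$ in each component of the model in the proof of Proposition 1. Since $A_2/p\to I$, each $\Delta_k$ converges to the corresponding coefficient $\Delta_k^\infty$ for the present tests. By (18), there are no $j<k$ with $\Delta_j^\infty<0<\Delta_k^\infty$.

For $k=1$, the likelihood ratio of the eigenvalues is proportional to $\operatorname{tr}A_1$. The Neyman–Pearson lemma gives $\Delta_1^\infty>0$.

Let $c_R<c_T$ be the critical values of the largest eigenvalue and the trace. Then
$$
\Delta_k^\infty\le\Pr\{\mathrm{Gamma}(\nu n+k)\le\nu c_R\}-\Pr\{\mathrm{Gamma}(\nu mn+k)\le\nu c_T\},
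$$
which is negative for large $k$. We conclude as in Theorem 1. ∎

**Corollary 2.** *Consider Roy's test against its competitor in each of the following problems, under (1).*

1. *Independence of Gaussian vectors of dimensions $m$ and $n$, with $n+p$ degrees of freedom and one nonzero canonical correlation. The competitor is Wilks' test.*
2. *Equality of the covariance matrices of central Wishart matrices $A_1$ and $A_2$, against a positive rank-one perturbation of the first. The competitor rejects for small $\Lambda$.*
3. *The same problem with a known null covariance matrix. The competitor is the trace test.*

*In each problem, the competitor is strictly more powerful for weak signals, and the power functions meet at most once at a nonzero signal. If they meet, Roy's test is strictly more powerful for all stronger signals.*

*Proof.* In the first problem, condition on the observations of the second vector. In the other two, condition on the Gaussian signal. Each problem then becomes one treated in Theorem 1 or Corollary 1, with $\nu\theta$ distributed as $\xi\cdot\mathrm{Gamma}(c)$.

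In the first problem, $c=\nu N$ and $\xi/(1+\xi)$ is the squared canonical correlation. In the others, $c$ is $\nu$ times the degrees of freedom of $A_1$, and $\xi$ is the standardized size of the perturbation. The difference of the powers is
$$
(1+\xi)^{-c}\sum_{k\ge1}\frac{(c)_k}{k!}\Delta_k\Big(\frac\xi{1+\xi}\Big)^k,
$$
with $\Delta_k^\infty$ in the third problem. The first coefficient is positive and the coefficients change sign once. Dividing the sum by a suitable power of $\xi/(1+\xi)$ therefore gives a strictly decreasing function. ∎

### 4.2. Location of the crossing point in high dimensions

In this subsection, we fix $\alpha$ and let
$$
N\to\infty,\qquad m/N\to\bar m>0,\qquad n/N\to\bar n>0,\qquad \bar m+\bar n<1 .
$$
Put
$$
r=\sqrt{\frac{\bar m\bar n}{(1-\bar m)(1-\bar n)}},\qquad u_c=\frac r{1-r},\qquad
x_+=\Big(\sqrt{\bar m(1-\bar n)}+\sqrt{\bar n(1-\bar m)}\Big)^2 .
$$
The value $\theta=Nu_c$ is the known phase transition point of the largest root [9]. We use the following null limit theorem, due to Johnstone [7] and, without a parity restriction in the real case, to Han, Pan and Zhang [4]: for some $x_N\to x_+$, the variable $N^{2/3}(\ell_1-x_N)$ converges in distribution to a positive multiple of a Tracy–Widom variable. The behavior of the largest root on the two sides of the transition is known, but Lemma 1 gives a short derivation of the part that we need.

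**Theorem 2.** *Under these conditions, $\theta^*/N\to u_c$. Equivalently,*
$$
\theta^*\sim\frac{mn+\sqrt{mnp\,(n+p-m)}}{p-m}.
$$
*The common power at $\theta^*$ converges to*
$$
\Phi\left(\frac{-\sqrt\nu\,\log(1-r)}{\sqrt{-\log(1-r^2)}}-z_\alpha\right),
$$
*where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.*

*Proof.* Let $\theta/N\to u\ge0$. In Proposition 1, $-\log(1-b)$ converges in probability to $\log\{(1+u)/(1-\bar n)\}$. With $\psi_1$ the trigamma function, the variance of $W$ is
$$
\sum_{i=1}^{m-1}\{\psi_1(\nu(p-i))-\psi_1(\nu(N-i))\}\longrightarrow\sigma^2:=-\nu^{-1}\log(1-r^2).
$$
Its cumulants of order $j\ge3$ are $O(N^{2-j})$. Hence
$$
\pi_W(\theta)\to\Phi(\sigma^{-1}\log(1+u)-z_\alpha), \tag{19}
$$
and this limit lies in $(\alpha,1)$ when $u>0$.

For Roy's test, divide (4) by $\beta_k$ and sum over $k$. This gives
$$
\sum_{k\ge0}\Big(1-\frac{x\kappa_{k+1}}{\beta_{k+1}}\Big)q_k(x)=\nu x(1-x)\sum_{k\ge0}\frac1{\beta_k}\frac{dP_k}{dx}. \tag{20}
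$$
The right side is nonnegative, and its integral over $(0,1)$ is at most $\sum_k\beta_k^{-1}=O(N^{-1})$. Let $x_\alpha$ be the critical value. There are then points $x^-\le x_\alpha\le x^+$, within $N^{-5/6}$ of $x_\alpha$, at which (20) is $O(N^{-1/6})$. The null limit theorem gives $x^\pm\to x_+$ and $P_0(x^\pm)\to1-\alpha$.

Uniformly in $k$, with $v=k/(\nu N)$,
$$
1-\frac{x^\pm\kappa_{k+1}}{\beta_{k+1}}=\frac{(1-x_+)(v-u_c)^2}{(\bar m+v)(\bar n+v)}+o(1).
$$
Recall that $q_k\ge0$ and $P_k=\sum_{j\ge k}q_j\le1$. For every $\delta>0$, the sum of $q_k(x^\pm)$ over $|v-u_c|\ge\delta$ therefore tends to $0$. Moreover,
$$
P_k(x^-)\le P_k(x_\alpha)\le\min\{1-\alpha,\ P_k(x^+)\}.
$$
It follows that $P_k(x_\alpha)\to1-\alpha$ uniformly for $v\le u_c-\delta$, and $P_k(x_\alpha)\to0$ uniformly for $v\ge u_c+\delta$.

Under the Poisson weights, $v$ concentrates at $u$. Thus $\pi_R(\theta)\to\alpha$ if $u<u_c$, and $\pi_R(\theta)\to1$ if $u>u_c$. Comparing with (19) and applying Theorem 1 gives $\theta^*/N\to u_c$. The limit of the common power is (19) at $u=u_c$. ∎

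## Conclusion

In this study, we proved that the choice between Roy's and Wilks' tests under a linear alternative is governed by a single threshold. Neither test is uniformly better, and Roy's test is the more powerful exactly when the noncentrality exceeds $\theta^*$. This threshold is defined in finite samples, and in high dimensions it is asymptotic to the phase transition point of the largest root.

The proof does not cover real data with $p=m$, where the exponent $a-1$ in (3) is negative. It also does not compare Roy's test with the Pillai and Lawley–Hotelling tests for unknown $\Sigma$, because Proposition 3 relies on the product representation of $\Lambda$. Whether those power functions also cross only once remains open.

## References

[1] T. W. Anderson, M. D. Perlman, Parameter consistency of invariant tests for MANOVA and related multivariate hypotheses, in: *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, Wiley Eastern, 1993.

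[2] S. Angenent, The zero set of a solution of a parabolic equation, *J. Reine Angew. Math.* 390 (1988) 79–96.

[3] A. Bloemendal, B. Virág, Limits of spiked random matrices I, *Probab. Theory Related Fields* 156 (2013) 795–825.

[4] X. Han, G. Pan, B. Zhang, The Tracy–Widom law for the largest eigenvalue of F type matrices, *Ann. Statist.* 44 (2016) 1564–1592.

[5] H. K. Hsieh, Exact Bahadur efficiencies for tests of the multivariate linear hypothesis, *Ann. Statist.* 7 (1979) 1231–1245.

[6] A. T. James, Distributions of matrix variates and latent roots derived from normal samples, *Ann. Math. Statist.* 35 (1964) 475–501.

[7] I. M. Johnstone, Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence, *Ann. Statist.* 36 (2008) 2638–2716.

[8] I. M. Johnstone, B. Nadler, Roy's largest root test under rank-one alternatives, *Biometrika* 104 (2017) 181–193.

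[9] I. M. Johnstone, A. Onatski, Testing in high-dimensional spiked models, *Ann. Statist.* 48 (2020) 1231–1254.

[10] S. Karlin, Total positivity, absorption probabilities and applications, *Trans. Amer. Math. Soc.* 111 (1964) 33–107.

[11] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, 1968.

[12] J. Kiefer, R. Schwartz, Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems, *Ann. Math. Statist.* 36 (1965) 747–770.

[13] A. M. Kshirsagar, The non-central multivariate beta distribution, *Ann. Math. Statist.* 32 (1961) 104–111.

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[15] K. C. S. Pillai, K. Jayachandran, Power comparisons of tests of two multivariate hypotheses based on four criteria, *Biometrika* 54 (1967) 195–210.

[16] I. Rumanov, Beta ensembles, quantum Painlevé equations and isomonodromy systems, arXiv:1408.3847.

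[17] R. Schwartz, Locally minimax tests, *Ann. Math. Statist.* 38 (1967) 340–359.

[18] K. Shimizu, H. Hashiguchi, Numerical computation for the exact distribution of Roy's largest root statistic under linear alternative, arXiv:2205.11776.

[19] K. Shimizu, H. Hashiguchi, Exact distribution of the noncentral complex Roy's largest root statistic via Pieri's formula, arXiv:2507.21508.

[20] *Stochastic monotonicity of noncentral Wishart eigenvalues*, arXiv:2612.44485.
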